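# Realizable energy functions of saturated Permanent-Magnet Synchronous Motors and their cost in magnet

Claude

*Autonomous unpublished manuscript*

**Abstract**—Saturation in a Permanent-Magnet Synchronous Motor (PMSM) is conveniently described by an energy function fitted to measurements. This paper determines which energy functions can come from a motor, and how much magnet each requires. The iron is assumed lossless and isotropic with concave magnetization curves, and the magnets linear. The least amount of magnet compatible with finitely many flux-current pairs is then the value of an explicit semidefinite program. This lower bound holds for every three-dimensional geometry. It is reached in the limit by lumped rotor circuits in an ideal sinusoidal stator, with no restriction on permeabilities or number of branches. With unlimited magnet, planar circuits approximate every convex energy function; without magnet, convexity and symmetry are not enough. For the quartic model of Jebai, Malrait, Martin and Rouchon, taken on the whole flux plane, the admissible parameters and the least amount of magnet are found in closed form.

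## I. Introduction

Sensorless control of a loaded PMSM at low speed needs a good description of magnetic saturation. Jebai, Malrait, Martin and Rouchon [1] write the currents as the gradient of an energy function $\mathcal H$ of the fluxes, which makes the inductance matrix symmetric. They take for $\mathcal H$ a quartic polynomial with the mirror symmetry of the rotor, and fit its seven coefficients freely. But a motor is made of iron, air and magnets. Which functions $\mathcal H$ can be built from these materials, and with how much magnet?

Several necessary conditions are known. Reciprocity and symmetry are used in [1], [2]. Convexity follows from the monotonicity of the materials, and the recent model [3] enforces these three properties. Without magnets, the variational principle of [4] shows moreover that $\mathcal H$ is a supremum of quadratic forms minus constants. With magnets, the energy-product argument [5] bounds their volume from below. In the converse direction, linear networks are treated in [6], and reciprocal piecewise-linear multiports in [7], using a multiport transformer and elements which need not be saturating. A rotor contains no such transformer. To our knowledge no necessary and sufficient condition is available for saturating materials.

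We give such a condition for every prescribed amount of magnet, zero included (Theorem 1). We also show that, when this amount is unlimited, convexity is the only condition, even for planar rotors (Theorem 2). The necessary conditions apply to the full magnetostatic field problem. The constructions are approximations by lumped circuits with freely chosen saturating materials.

Section II sets up the magnetic model. The characterization is stated and proved in section III, and planar rotors are treated in section IV. Section V draws explicit consequences, in particular for the model and the two motors of [1].

## II. Magnetic model of the motor

### A. Notations

We work in the $d$–$q$ frame, with current $i\in\mathbb R^2$ and total flux linkage $\psi\in\mathbb R^2$. The flux $\phi$ of [1] is $\psi-(\lambda,0)^T$, where $\lambda$ is the magnet flux. We regard $\mathcal H$ as a function of $\psi$, so that $i=\nabla\mathcal H(\psi)$. All energies are divided by the usual factor $3/2$. The convex conjugate of $F$ is $F^*$, and $\partial F$ is its subdifferential.

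### B. Materials and machines

A *machine* consists of a measure space $X$, a closed linear space $\mathcal B$ of square-integrable scalar or vector flux fields $b$ on $X$, and a continuous linear flux-linkage map $\Psi:\mathcal B\to\mathbb R^2$. Each point of $X$ is occupied by one of finitely many materials, of two kinds:

- A *soft material* has energy density $f(|b|)$, where $f(0)=f'(0)=0$ and $f'$ is convex with slopes between two positive constants. In other words its $B$–$H$ curve is concave. Air is the linear case.
- A *magnet* has energy density $\frac\nu2|b-b_r|^2$, with $\nu>0$ and a square-integrable remanence $b_r$.

The main example is a motor of arbitrary geometry at a fixed rotor position, with $X=\mathbb R^3$ and $\mathcal B$ the divergence-free fields. Hysteresis, demagnetization and the low-field toe of the $B$–$H$ curve are not modeled.

Let $E(b)$ be the total energy. The co-energy is

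$$W(i):=\max_{b\in\mathcal B}\ \bigl(i\cdot\Psi b-E(b)\bigr).\tag{1}$$

The maximizer $b$ is unique, and $W$ is convex with $\nabla W(i)=\Psi b$. The pairs $(\nabla W(i),i)$ are the *operating points*. The *magnet content* is

$$E(0)=\int_{\text{magnets}}\tfrac\nu2|b_r|^2 .$$

For a given grade of magnet it is the volume times $2(BH)_{\max}$.

### C. Rotor circuits

In a lumped circuit $X$ is the set of branches of a directed graph. Branch $e$ carries a scalar flux $b_e$ and has an energy $E_e$ of one of the two kinds above; we set $w_e:=E_e^*$. For $\kappa,R>0$, the change

$$w_e\to\kappa\,w_e(R\,\cdot),\qquad\text{i.e.}\qquad E_e\to\kappa E_e\bigl(\cdot/(\kappa R)\bigr),\tag{2}$$

preserves the kind of the branch and multiplies its magnet content by $\kappa$.

An ideal sinusoidally wound stator imposes, with normalized turns, the magnetic potential $\xi\cdot i$ at the point $\xi$ of the unit circle. This holds in the rotor frame whatever the rotor angle. A *rotor circuit* is a finite circuit whose nodes are either *free* or *terminals* placed on that circle. Flux is conserved at the free nodes, and $\Psi b$ is the sum over the terminals of $\xi$ times the net flux arriving there. The circuit contains no winding and no transformer. It is *planar* if it is drawn in the disc without crossings.

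Let $U$ be any function on the nodes which equals $\xi\cdot i$ at the terminals, and let $\delta_eU$ be its increment along $e$. Summation by parts and the definition of $w_e$ give

$$i\cdot\Psi b=\sum_eb_e\,\delta_eU,\qquad W(i)\le\sum_ew_e(\delta_eU).\tag{3}$$

### D. Realizability

A sequence of machines *realizes* a set $\mathcal G$ of pairs $(\psi,i)$ if each pair is a limit of operating points, one from each machine. The set is *$M$-realizable* if all the machines can be taken of magnet content at most $M$. For an energy function on a set $\Omega$, these terms refer to $\mathcal G=\{(\psi,\nabla\mathcal H(\psi)):\psi\in\Omega\}$.

By a diagonal argument on a countable dense subset, it is enough to realize each finite subset of $\mathcal G$.

It is also enough to approximate co-energies. Suppose $W_n\to W$ pointwise up to additive constants, with $W$ finite and $\psi\in\partial W(i)$. By convexity the convergence is locally uniform, so the minimizer $i_n$ of $W_n(x)-\psi\cdot x+\frac12|x-i|^2$ tends to $i$. Hence $\nabla W_n(i_n)=\psi+i-i_n$ tends to $\psi$. Locally uniform convergence being metrizable, successive approximations of this type can be chained.

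## III. Characterization of the realizable flux-current relations

### A. Main result

**Theorem 1.** *For any set $\mathcal G$ of pairs $(\psi_j,i_j)$, finite or not, and any $M\ge0$, the following are equivalent:*

*(a) $\mathcal G$ is $M$-realizable;*

*(b) there are vectors $m$ and $z_j$ in a real Hilbert space such that $|m|^2\le2M$ and, for all $j,k$,*

$$\bigl|\,i_j\cdot\psi_k-\langle z_j-m,z_k\rangle\bigr|\ \le\ i_j\cdot\psi_j-\langle z_j-m,z_j\rangle;\tag{4}$$

*(c) $\mathcal G$ is $M$-realizable by rotor circuits, not necessarily planar.*

Notice (4) is linear in the Gram matrix of the vectors. For $N$ pairs, the least magnet content is therefore the minimum of $\frac12|m|^2$ over the positive semidefinite matrices of size $N+1$ satisfying these linear inequalities. No geometry appears in this semidefinite program. Interpolation conditions combined with Gram matrices are familiar from the analysis of optimization methods [8].

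The proof relies on the following reading of (4). For $N$ pairs and $t\in\mathbb R^N$, set $Pt:=\sum t_k\psi_k$, $Zt:=\sum t_kz_k$ and

$$F_i(t):=i\cdot Pt-\tfrac12|Zt-m|^2 .$$

This function is concave. At the $j$-th basis vector, $\partial F_{i_j}/\partial t_k$ is the quantity between bars in (4). Hence (4) says exactly that

$$\text{for each }j,\text{ the }j\text{-th basis vector maximizes }F_{i_j}\text{ on }\{\|t\|_1\le1\}.\tag{5}$$

The implication (c)⇒(a) is obvious. We prove the other two in turn.

### B. Necessity

We decompose each soft material into ideally saturating elements, as in the Iwan model of plasticity [9]. A concave magnetization curve can be written

$$B(H)=\int_{(0,\infty]}\min(H,s)\,d\mu(s),$$

where the finite measure $\mu$ is defined by $\mu((H,\infty])=B'(H^+)$. Let $\Pi_s$ be the projection on the ball of radius $s$. A field strength $h$ produces the flux $b=\int\Pi_sh\,d\mu$, and the co-energy density is

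$$w(h)=\int\max_{|y|\le s}\bigl(h\cdot y-\tfrac12|y|^2\bigr)\,d\mu(s),$$

the maximum being reached at $y=\Pi_sh$. Since $f(|b|)=\sup_h(h\cdot b-w(h))$, we get

$$f\Bigl(\Bigl|\int y\,d\mu\Bigr|\Bigr)\le\frac12\int|y|^2d\mu\qquad\text{whenever }|y(s)|\le s,\tag{6}$$

with equality when $y(s)=\Pi_sh$.

Consider now operating points $(\psi_k,i_k)$ of one machine, with fluxes $b_k$ and field strengths $h_k$. On the soft materials set $z_k(x,s):=\Pi_sh_k(x)$ and $m:=0$, in $L^2(dx\,d\mu)$. On the magnets set $z_k:=\sqrt\nu\,b_k$ and $m:=\sqrt\nu\,b_r$, in $L^2(dx)$. Then $|m|^2=2E(0)$.

If $\|t\|_1\le1$, then $|\sum t_kz_k(x,s)|\le s$. Therefore (6) yields

$$E\Bigl(\sum t_kb_k\Bigr)\le\tfrac12|Zt-m|^2,$$

with equality at the basis vectors. By (1), $F_{i_j}(t)\le W(i_j)$ with equality at the $j$-th basis vector. This is (5).

It remains to pass to the limit along a sequence of machines. The right-hand side of (4) is nonnegative, so $|z_j|^2\le i_j\cdot\psi_j+|m||z_j|$ and each $|z_j|$ stays bounded. By Tychonoff's theorem all the inner products converge along a subnet. The limit kernel is positive semidefinite, hence is the Gram kernel of vectors satisfying (b). The same compactness shows that the least $M$ is attained when it is finite.

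### C. Two circuit constructions

Condition (5) suggests a machine, but one with arbitrary linear couplings between its fluxes. The next two lemmas remove these couplings at no cost in magnet.

A *periodic circuit* has its nodes placed in the plane, possibly several at the same point. It is invariant under a lattice of translations, with finitely many nodes and branches per period. Let $a_e$ be the vector from the tail to the head of branch $e$. One period is a machine, with $\mathcal B$ the periodic conserved fluxes and $\Psi b=\sum b_ea_e$. By Lagrange multipliers, $b\in\mathcal B$ is the maximizer in (1) if and only if

$$E_e'(b_e)=a_e\cdot i+\delta_eu\quad\text{for some periodic function }u\text{ on the nodes}.\tag{7}$$

**Lemma 1.** *Take finitely many branch energies $E_e$, with vectors $a_e\in\mathbb Q^2$ and $c_e\in\mathbb Z^r$. Then*

$$W(i):=\max\Bigl\{\sum_e\bigl(b_e\,a_e\cdot i-E_e(b_e)\bigr):\ \sum_eb_ec_e=0\Bigr\}\tag{8}$$

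*is exactly the co-energy of a periodic circuit of magnet content $\sum_eE_e(0)$.*

*Proof.* We use the differentiation rule of box splines [10]. Let $\chi\ge0$ be a smooth compactly supported function on $\mathbb R^r$ whose integer translates sum to $1$. With each $s_l$ ranging over $[0,1]$, set

$$S(y):=\int\chi\Bigl(y-\sum_ls_lc_l\Bigr)ds,\qquad p_e(y):=\int\chi\Bigl(y-\sum_{l\ne e}s_lc_l\Bigr)ds .$$

On $\mathbb Z^r$, each $p_e$ is a finitely supported probability distribution. Integrating in $s_e$ gives

$$p_e(y)-p_e(y-c_e)=c_e\cdot\nabla S(y).\tag{9}$$

Let $\Lambda\subset\mathbb R^2$ be a lattice containing the $a_e$. For each $e$, each $x\in\Lambda$ and each $y\in\mathbb Z^r$ with $p_e(y)>0$, put a branch of co-energy $p_e(y)w_e$ from the node $(x,y)$ to the node $(x+a_e,y+c_e)$. Place $(x,y)$ at the point $x$. By (2) this periodic circuit has the announced magnet content.

Let $b$ be the maximizer in (8), so that $E_e'(b_e)=a_e\cdot i+c_e\cdot v$ for some $v\in\mathbb R^r$. Give the new branches the fluxes $p_e(y)b_e$. By (9), the net flux leaving $(x,y)$ is $\nabla S(y)\cdot\sum b_ec_e=0$. Moreover (7) holds with $u(x,y)=v\cdot y$. These fluxes are therefore optimal, and since $\sum_yp_e(y)=1$ their value is $W(i)$. ∎

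**Lemma 2.** *The co-energy of a periodic circuit is a pointwise limit of co-energies of rotor circuits of no larger magnet content. These are planar if the periodic circuit is drawn with straight branches and no crossings.*

*Proof.* This is the usual cut-off argument of homogenization. Declare free the nodes in the open disc of radius $R$, and keep the branches with at least one free end. When the other end is not free, stop the branch at a terminal where it meets the circle.

Let $K_e$ be the number of kept translates of $e$, and $K:=\max K_e$. Then $K$ is of order $R^2$, $K_e=K-O(R)$, and only $O(R)$ branches have a terminal. Shrink the disc to radius $1$ and apply (2) with $\kappa=1/K$. The resulting rotor circuit has magnet content $\sum K_eE_e(0)/K\le\sum E_e(0)$. Call $W_R$ its co-energy.

Fix $i$, take $b$ and $u$ as in (7), and set $h_e:=E_e'(b_e)$. Since $\sum b_e\delta_eu=0$ over a period,

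$$W(i)=\sum_e\bigl(b_eh_e-E_e(b_e)\bigr)=\sum_ew_e(h_e).$$

With $x$ the position before shrinking, let $V:=i\cdot x+u$ at the free nodes and $V:=i\cdot x$ at the terminals. The increment $\delta V$ is $h_e$ on a translate of $e$ with two free ends, and is bounded on the other branches. Testing (1) with the fluxes $Rb_e/K$, and using (3) with $U=V/R$, we find

$$\frac1K\sum_{\rm kept}\bigl(b_e\,\delta V-E_e(b_e)\bigr)\le W_R(i)\le\frac1K\sum_{\rm kept}w_e(\delta V).$$

Both sides are $W(i)+O(1/R)$. ∎

### D. Sufficiency

Assume (b). We may suppose that $\mathcal G$ has $N$ elements and that the vectors lie in $\mathbb R^{N+1}$. By (5), the convex function

$$W_0(i):=\max_{\|t\|_1\le1}F_i(t)$$

satisfies $\psi_j\in\partial W_0(i_j)$. By section II-D it suffices to approximate $W_0$. As $W_0$ depends continuously on the matrices $P$ and $Z$, we may take them rational.

Introduce the soft material

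$$f_\varepsilon(s):=\frac\varepsilon2s^2+\frac1{2\varepsilon}(s-1)_+^2 .\tag{10}$$

Consider the machine whose fluxes are parametrized by $t\in\mathbb R^N$, with flux linkage $Pt$ and the following branches:

- for $l=1,\dots,N+1$, a magnet with flux $b=(Zt)_l$ and energy $\frac12(b-m_l)^2$;
- for $\sigma\in\{-1,1\}^N$, a soft branch with flux $b=\sigma\cdot t$ and energy $f_\varepsilon(|b|)$.

Its magnet content is $\frac12|m|^2\le M$. Since $\|t\|_1=\max_\sigma|\sigma\cdot t|$, the soft branches are a quadratic penalty for the constraint $\|t\|_1\le1$. The co-energy therefore tends to $W_0$ as $\varepsilon\to0$.

The map $t\mapsto(b_e)$ is rational and injective. Its range is thus of the form $\{\sum b_ec_e=0\}$ with integer vectors $c_e$, and $Pt=\sum b_ea_e$ with rational $a_e$. The co-energy has the form (8), and Lemmas 1 and 2 give (c). This completes the proof of Theorem 1. ∎

### E. Symmetry and saliency

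Stacking rotor circuits side by side adds their co-energies. If $\mathcal G$ is symmetric about the $d$-axis, choose the finite subsets symmetric and stack each circuit with its mirror image, both weighted by $\frac12$ through (2). The pairs still lie in the subdifferential of the symmetrized $W_0$, so the rotors in (c) can be taken symmetric.

Signal injection measures the inverse of the inductance matrix $D^2W$ [1]. This matrix can be matched too, away from zero current.

**Proposition 1.** *Let $W$ be $C^2$ on an open set $\mathcal O$ of nonzero currents, and let $\{(\nabla W(i),i):i\in\mathcal O\}$ be $M$-realizable. Then there are rotor circuits of magnet content at most $M$ with $\nabla W_n\to\nabla W$ and $D^2W_n\to D^2W$ locally uniformly on $\mathcal O$.*

*Proof.* Take the circuits of section III-D with the knee of (10) rounded off, so that each $W_n$ is smooth. Let $i_n\to i\in\mathcal O$. For a coordinate vector $a$ and a small $\delta>0$, monotonicity of $\nabla W_n$ gives

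$$\bigl(\nabla W_n(i_n)-\nabla W(i\pm\delta a)+o(1)\bigr)\cdot\bigl(\pm\delta a+o(1)\bigr)\le0 .$$

Hence $\nabla W_n(i_n)$ is bounded and, $\delta$ being arbitrary, tends to $\nabla W(i)$. So the gradients converge locally uniformly.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\overline W_n(i):=\int W_n(\zeta i)\chi(\zeta)\,d\zeta$, with $\chi$ a smooth probability density supported near $1$, and define $\overline W$ likewise. For $i\ne0$, the substitution $x=\zeta i$ shows that this operator has a smooth kernel. Thus $\nabla\overline W_n\to\nabla\overline W$ in $C^1$ on a given compact subset of $\mathcal O$. Also $\overline W\to W$ in $C^2$ there as $\chi$ concentrates.

Finally, $\overline W_n$ is a $C^2$ limit of convex combinations $\sum\kappa_lW_n(\zeta_li)$. Each is the co-energy of a stack of rotated and rescaled copies of the circuit, with unchanged magnet content by (2). A diagonal argument concludes. ∎

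## IV. Planar rotors

The circuits of Lemma 1 have many crossings, whereas a lamination is flat. If magnet is unlimited, flatness is no restriction.

**Theorem 2.** *A $C^1$ function $\mathcal H$ on an open convex set is realized by planar rotor circuits, with no bound on their magnet content, if and only if it is convex.*

Convexity is necessary, since the operating points of a machine form a monotone set. Sufficiency relies on two published results about perfect matchings and real curves.

### A. Matchings of the honeycomb

Join each point of $\mathbb Z^2$ to its translates by $(-\frac13,-\frac13)$, $(\frac23,-\frac13)$ and $(-\frac13,\frac23)$. This is an affine image of the honeycomb; we give it the period lattice $N\mathbb Z^2$.

A periodic perfect matching $D$ has, per period, $Nj$ edges of the second type and $Nk$ of the third. Here $(j,k)$ is an integer point of the triangle $T_N:=\{j,k\ge0,\ j+k\le N\}$, which we call the class of $D$. Given positive periodic edge weights, the weight of $D$ is the product of the weights of its edges over a period. Let $Q_{jk}$ be the total weight of the class $(j,k)$. The *spectral curve* is $\sum\pm Q_{jk}x^jy^k=0$, with signs depending only on the class [11]. We use the following facts.

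1. Up to changing the signs of $x$ and $y$, every simple Harnack curve of degree $N$ is the spectral curve of some positive weights (Kenyon and Okounkov [12, Theorem 3 of the arXiv version]).
2. Let $\eta_{jk}$ be heights whose lower convex hull projects to a triangulation of $T_N$ having every integer point as a vertex. Then, for all small $\tau>0$, the equation $\sum(-1)^{jk}\tau^{\eta_{jk}}x^jy^k=0$ defines a smooth simple Harnack curve of degree $N$. This is Viro's patchworking with Harnack signs; see [13] and [14, Appendix].

Together they provide, for such $\eta$ and all small $\tau$, weights with $Q_{jk}=C\tau^{\eta_{jk}}$, where $C$ does not depend on $(j,k)$. Write these weights as $\tau^{\gamma_e}$. There are at most $3^{N^2}$ matchings, hence

$$\Bigl|\min_{D\text{ of class }(j,k)}\ \sum_{e\in D}\gamma_e-\eta_{jk}-\log_\tau C\Bigr|\le\frac{N^2\log3}{|\log\tau|}.\tag{11}$$

### B. Construction of the rotor

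Take finitely many pairs $(\psi_l,i_l)$ with $i_l=\nabla\mathcal H(\psi_l)$, and set

$$\Phi(\psi):=\max_l\bigl(\mathcal H(\psi_l)+i_l\cdot(\psi-\psi_l)\bigr)+\operatorname{dist}\bigl(\psi,\operatorname{conv}\{\psi_l\}\bigr)^2 .$$

This function is convex, $\Phi^*$ is finite, and $\psi_l\in\partial\Phi^*(i_l)$. It suffices to approximate $\Phi^*$.

Scale the honeycomb by $N^{-3/2}$ and orient the edges along the three vectors above. The flux $\mathbf 1_D-\frac13$ is conserved, and for $D$ of class $(j,k)$ its flux linkage is

$$\psi_{jk}:=N^{-1/2}\bigl(j-\tfrac N3,\ k-\tfrac N3\bigr).$$

Choose heights $\eta_{jk}$ as in fact 2, within $1/N$ of $\Phi(\psi_{jk})$. To do so, add to $\Phi(\psi_{jk})$ a small multiple of $j^2+k^2$, then a smaller generic perturbation. Take $\tau$ so that the bound in (11) is below $1/N$.

Give edge $e$ the ideal energy $\gamma_eb$ for $b\in[-\frac13,\frac23]$, and $+\infty$ otherwise. By Birkhoff's theorem, the conserved periodic fluxes with values in this interval form the convex hull of the $\mathbf 1_D-\frac13$. Up to a constant, the co-energy is thus within $2/N$ of

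$$\max_{(j,k)}\ \bigl(i\cdot\psi_{jk}-\Phi(\psi_{jk})\bigr).$$

This tends to $\Phi^*(i)$ as $N\to\infty$, because the points $\psi_{jk}$ become dense in the plane.

It remains to build the ideal edge. Put a soft branch of energy $f_\varepsilon(2|b|)$ in parallel with a magnet of energy $\frac1{2\varepsilon}(b-\frac16)^2$. Put this pair in series with a magnet of energy $\frac\varepsilon2(b+\gamma_e/\varepsilon)^2$. As $\varepsilon\to0$, the pair enforces $b\in\frac16+[-\frac12,\frac12]$, and the last magnet contributes $\gamma_eb$ up to a constant.

Splitting the parallel magnet into two in series, we can draw the pair as a thin triangle along the edge. The periodic circuit then has straight branches and no crossings, and Lemma 2 proves Theorem 2. ∎

## V. Consequences for saturation models

Let $\mathcal H$ be $C^1$ near a convex set $\Omega$ and $M$-realizable on $\Omega$. Set $y:=z-m$ and $\rho:=|y|$, and denote by primes the values at a second point. The two signs in (4) read

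$$i\cdot(\psi'-\psi)\le\langle y,y'-y\rangle,\tag{12}$$

$$i\cdot(\psi'+\psi)\ge\langle y,y'+y+2m\rangle.\tag{13}$$

By (12),

$$i\cdot(\psi'-\psi)\le\rho(\rho'-\rho)\le\tfrac12(\rho'^2-\rho^2).$$

Summing along finer and finer subdivisions of a segment, in both directions, shows that $\frac12\rho^2-\mathcal H$ is a constant $c$. The first inequality also shows that $\rho$ has a subgradient everywhere, namely $i/\rho$, or $0$ where $\rho=0$. Hence

$$\rho=\sqrt{2(\mathcal H+c)}\ \text{ is convex}.\tag{14}$$

At an interior point where $i\neq0$ we have $\rho>0$. If $\mathcal H$ is $C^2$ there, (14) gives

$$\rho^2\,D^2\mathcal H\succeq ii^T.\tag{15}$$

Finally, (13) with $\psi'=\psi$ yields

$$i\cdot\psi\ge\rho^2-\rho|m|.\tag{16}$$

### A. Bounded operating range

**Corollary 1.** *If $\Omega$ is compact and convex, $\mathcal H$ is $M$-realizable on $\Omega$ for some finite $M$ if and only if $\sqrt{\mathcal H+c}$ is convex on $\Omega$ for some constant $c$. This holds in particular when $\mathcal H$ is $C^2$ with positive definite Hessian on $\Omega$.*

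*Proof.* Necessity is (14). Conversely, increasing $c$ preserves convexity, so we may assume $\rho:=\sqrt{2(\mathcal H+c)}>0$. Take the scalars $y:=\rho$ and $m:=-R$. Then (12) is the convexity of $\rho$, and (13) holds for large $R$ by compactness. The last claim follows from $\rho^3D^2\rho=\rho^2D^2\mathcal H-ii^T$ with $c$ large. ∎

### B. A bound from signal injection

**Corollary 2.** *Let $\mathcal H$ be $C^2$ and $M$-realizable near $\psi$, with $i=\nabla\mathcal H(\psi)\ne0$ and positive definite inductance matrix $L:=(D^2\mathcal H(\psi))^{-1}$. If $i^TLi\ge|i\cdot\psi|$, then*

$$M\ge\frac{(i^TLi-i\cdot\psi)^2}{2\,i^TLi}.\tag{17}$$

*Proof.* By (15), $\rho^2\ge i^TLi$. By (16), $|m|\ge\rho-i\cdot\psi/\rho$. This last expression is nonnegative and nondecreasing in $\rho$ for $\rho^2\ge|i\cdot\psi|$. ∎

Notice (17) exceeds the classical energy-product bound $M\ge-2\,i\cdot\psi$ by $(i^TLi+i\cdot\psi)^2/(2\,i^TLi)$. For the unsaturated PMSM, every point with $i_q=0$ and $i_d\le-\lambda/(2L_d)$ gives the exact value $\lambda^2/(2L_d)$.

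### C. Motors without magnets

Suppose $M=0$, $0\in\Omega$ and $\mathcal H(0)=0$. Then (16) gives $\rho(0)=0$, so $|z|^2=2\mathcal H$. The right-hand side of (4) becomes $\Delta:=i\cdot\psi-2\mathcal H$, the excess of co-energy over energy. Eliminating $\langle z,z'\rangle$ we get

$$|\,i\cdot\psi'-i'\cdot\psi\,|\le\Delta+\Delta'.\tag{18}$$

This is a large-signal counterpart of the symmetry of the inductance matrix.

It does not follow from the conditions recalled in the introduction. Indeed, consider in normalized units

$$\mathcal H(\psi)=\tfrac12|\psi|^2+(\psi_d^{12}+\psi_q^{12})^{1/4}.$$

This function is $C^2$, strongly convex and symmetric about both axes, and its Hessian is nondecreasing along every ray. Its second term is a supremum of functions $|\ell(\psi)|^3$ with $\ell$ linear, each of them convex in $\ell(\psi)^2$. So $\mathcal H$ is also a supremum of quadratic forms minus constants.

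Yet on the curve $\psi_d^{12}+\psi_q^{12}=1$ we have $\Delta=1$, and the points with $\psi_d=1$ and $\psi_d'=\frac34$ give

$$i\cdot\psi'-i'\cdot\psi=3\bigl(\tfrac34-(\tfrac34)^{11}\bigr)>2.1 .$$

Hence $\mathcal H$ cannot be realized without magnets, although it has no flux at zero current.

### D. The quartic model

With $\phi_d=\psi_d-\lambda$ and $\phi_q=\psi_q$, the model of [1] is

$$\mathcal H=\frac{\phi_d^2}{2L_d}+\frac{\phi_q^2}{2L_q}+\alpha_{3,0}\phi_d^3+\alpha_{1,2}\phi_d\phi_q^2+\alpha_{4,0}\phi_d^4+\alpha_{2,2}\phi_d^2\phi_q^2+\alpha_{0,4}\phi_q^4 .\tag{19}$$

**Theorem 3.** *Let $\lambda,L_d,L_q>0$ and $\beta:=L_d\lambda^2\alpha_{4,0}$. The function (19) is $M$-realizable on the whole plane for some finite $M$ if and only if*

$$\alpha_{3,0}=4\lambda\alpha_{4,0},\qquad\alpha_{1,2}=2\lambda\alpha_{2,2},\tag{20}$$

$$\alpha_{4,0},\,\alpha_{0,4}\ge0,\qquad0\le\alpha_{2,2}\le6\sqrt{\alpha_{4,0}\alpha_{0,4}},\tag{21}$$

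$$12\beta<1,\qquad2L_q\lambda^2\alpha_{2,2}\le1.\tag{22}$$

*The least magnet content is then*

$$M_{\min}=\frac{\lambda^2}{2L_d}\,\frac{(1-8\beta)^2}{1-12\beta}.\tag{23}$$

*Proof.* Assume realizability. With $\psi'=-\psi$, (13) gives $\rho(\psi)\le\rho(-\psi)+2|m|$. As $\rho=O(|\psi|^2)$ at infinity, it follows that $\mathcal H(\psi)-\mathcal H(-\psi)=O(|\psi|^2)$. The cubic part of (19) in the variable $\psi$ must therefore vanish. It equals

$$(\alpha_{3,0}-4\lambda\alpha_{4,0})\psi_d^3+(\alpha_{1,2}-2\lambda\alpha_{2,2})\psi_d\psi_q^2,$$

which proves (20). Under (20), and up to a constant,

$$\mathcal H=\tfrac12g_d\psi_d^2+\tfrac12g_q\psi_q^2-I_c\psi_d+\mathcal H_4(\psi),\tag{24}$$

where $\mathcal H_4:=\alpha_{4,0}\psi_d^4+\alpha_{2,2}\psi_d^2\psi_q^2+\alpha_{0,4}\psi_q^4$ and

$$g_d:=\frac{1-12\beta}{L_d},\qquad g_q:=\frac1{L_q}-2\lambda^2\alpha_{2,2},\qquad I_c:=\frac{\lambda(1-8\beta)}{L_d}.$$

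By (14), $\mathcal H$ is convex. So $g_d,g_q\ge0$, and $\mathcal H_4$ is convex by scaling. The diagonal of $D^2\mathcal H_4$ shows that its three coefficients are nonnegative. Moreover

$$\tfrac1{12}\det D^2\mathcal H_4=2\alpha_{2,2}(\alpha_{4,0}\psi_d^4+\alpha_{0,4}\psi_q^4)+(12\alpha_{4,0}\alpha_{0,4}-\alpha_{2,2}^2)\psi_d^2\psi_q^2 .$$

With $s:=\sqrt{\alpha_{4,0}\alpha_{0,4}}$, this is nonnegative everywhere exactly when $(6s-\alpha_{2,2})(2s+\alpha_{2,2})\ge0$. This proves (21).

Since $g_d\ge0$ we have $I_c>0$. At $\psi=0$, (15) gives $\rho^2g_d\ge I_c^2$ and (16) gives $\rho\le|m|$. Hence $g_d>0$, which completes (22). We also obtain $M\ge I_c^2/(2g_d)$, which is the value (23).

Conversely, assume (20)–(22). Like every convex binary quartic form [15], $\mathcal H_4$ is a sum of fourth powers of linear forms $\ell_k$. Explicitly, if $\alpha_{2,2}>0$ and $r^4:=\alpha_{0,4}/\alpha_{4,0}$, subtracting

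$$\frac{\alpha_{2,2}}{12r^2}\bigl((\psi_d+r\psi_q)^4+(\psi_d-r\psi_q)^4\bigr)$$

from $\mathcal H_4$ leaves nonnegative multiples of $\psi_d^4$ and $\psi_q^4$, by (21). Thus (24) is, up to a constant,

$$\tfrac12g_d(\psi_d-I_c/g_d)^2+\tfrac12g_q\psi_q^2+\sum_k\ell_k(\psi)^4 .$$

Replace $g_q$ by $g_q+\varepsilon$, and each fourth power by the soft material with $f''(x)=\min(12x^2+\varepsilon,1/\varepsilon)$. We obtain a machine with fluxes $(\psi_d,\psi_q,\ell_k(\psi))$ and magnet content $I_c^2/(2g_d)$. Its currents tend to $\nabla\mathcal H(\psi)$ as $\varepsilon\to0$. ∎

A globally valid quartic model thus has three free saturation coefficients instead of five. Notice also that the last factor in (23) has minimum $8/9$, at $\beta=1/24$. Within this family, and for given $\lambda$ and $L_d$, saturation saves at most one ninth of the magnet.

The first relation in (20) can be compared with the values identified in [1, Table I]:

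| Motor | $\alpha_{3,0}/(4\alpha_{4,0})$ | $\lambda$ |
|---|---|---|
| Interior magnets | 79 mWb | 196 mWb |
| Surface-mounted magnets | 35 mWb | 155 mWb |

Neither fitted polynomial is realizable on the whole plane with a finite amount of magnet. This does not conflict with [1], where (19) is meant as a perturbative model. By Corollary 1, both fits are realizable on every compact convex range on which their inductance matrix is positive definite.

## VI. Conclusion

For isotropic materials with concave magnetization curves and linear magnets, the inequalities (4) are the complete list of constraints on a flux-current relation. On finitely many measurements they form a semidefinite program. Its value bounds the amount of magnet in any design, and lumped rotor circuits reach this bound in the limit. Convexity is all that remains when the magnet is unlimited, even for planar circuits.

The constructions use arbitrarily permeable materials and arbitrarily many branches, so a designer restricted to a given steel may need more magnet. Whether planar circuits reach the optimal magnet content of Theorem 1 is left open.

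## References

[1] A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Sensorless position estimation of Permanent-Magnet Synchronous Motors using a saturation model," arXiv:1207.5743, 2012.

[2] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Energy-based modeling of AC motors," arXiv:1609.08050, 2016.

[3] J. Li, T. Foißner, F. Martin, A. Piippo and M. Hinkkanen, "Gradient networks for magnetic modeling of synchronous machines," arXiv:2602.14947, 2026.

[4] P. Ponte Castañeda, "The effective mechanical properties of nonlinear isotropic composites," *J. Mech. Phys. Solids*, vol. 39, 1991.

[5] S. Evershed, "Permanent magnets in theory and practice," *J. Inst. Electr. Eng.*, vol. 58, 1920.

[6] G. W. Milton and P. Seppecher, "Realizable response matrices of multiterminal electrical, acoustic, and elastodynamic networks at a given frequency," arXiv:0712.1066, 2007.

[7] L. O. Chua and D. J. Curtin, "Synthesis of reciprocal piecewise-linear $n$-port resistors," Memorandum UCB/ERL M78/84, Univ. of California, Berkeley, 1978.

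[8] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[9] W. D. Iwan, "On a class of models for the yielding behavior of continuous and composite systems," *J. Appl. Mech.*, vol. 34, 1967.

[10] C. de Boor, K. Höllig and S. Riemenschneider, *Box Splines*. Springer, 1993.

[11] R. Kenyon, A. Okounkov and S. Sheffield, "Dimers and amoebae," *Ann. of Math.*, vol. 163, 2006.

[12] R. Kenyon and A. Okounkov, "Planar dimers and Harnack curves," *Duke Math. J.*, vol. 131, 2006; arXiv:math/0311062.

[13] I. Itenberg and O. Viro, "Patchworking algebraic curves disproves the Ragsdale conjecture," *Math. Intelligencer*, vol. 18, no. 4, 1996.

[14] G. Mikhalkin, "Real algebraic curves, the moment map and amoebas," *Ann. of Math.*, vol. 151, 2000.

[15] B. Reznick, "Blenders," in *Notions of Positivity and the Geometry of Polynomials*. Birkhäuser, 2011.
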